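# ON THE ACCELERATION OF HOOKE–JEEVES PATTERN SEARCH IN NARROW VALLEYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the pattern move of Hooke and Jeeves gives a square-root speedup in narrow valleys, provided the search starts near the valley floor with a suitably small step length. We treat quadratics whose eigenvalues form two clusters separated by a factor $\kappa$. We also treat smooth, possibly nonconvex functions with an open, curved, one-dimensional valley of stiffness $\kappa$, such as Rosenbrock's. In any fixed dimension, the unmodified 1961 algorithm with step length of order $1/\kappa$ attains the accuracy associated with that step length in $O(\sqrt\kappa)$ iterations. This order is sharp, while compass search can require order $\kappa$ iterations for every initial step length. If the step length is halved on a timetable, then near a minimizer with a two-cluster Hessian the error bound halves every $O(\sqrt\kappa)$ iterations. The classical halving rule can forfeit the speedup. For quadratics with arbitrary spectrum we obtain only a much weaker gain.

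**Key words.** pattern search, Hooke–Jeeves method, acceleration, rate of convergence, ill-conditioning, stopping criteria

## 1. Introduction.

The algorithm of Hooke and Jeeves [5] is the method from which pattern search takes its name. It uses only comparisons of function values to solve

$$\min_{x\in\mathbb R^n} f(x).$$

Its distinguishing feature is the *pattern move*: after a step that decreases $f$, it repeats that step before searching along the coordinate directions again.

Dolan, Lewis, and Torczon [3] proved that the unsuccessful iterates of a pattern search converge R-linearly near a nondegenerate minimizer. They did not bound the number of iterations between unsuccessful ones. Their experiments on quadratics favored the method of Hooke and Jeeves. They suspected that the pattern move was responsible, and left an explanation open.

We give an explanation for narrow valleys. Let $\kappa$ be the ratio of the curvature across the valley to the curvature along it. Suppose the initial objective gap is of order one and the step length is $\Delta=\delta/\kappa$, with $\delta$ fixed and $\kappa$ large. An unsuccessful iteration would then certify an accuracy of order $\delta$, and compass search needs order $\kappa$ steps to travel a unit distance. We prove the following, with constants that depend on the dimension.

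1. The method of Hooke and Jeeves attains this accuracy in $O(\sqrt\kappa)$ iterations on quadratics with two clusters of eigenvalues (Theorem 5.1). It does the same in smooth curved valleys whose floor is an open curve (Theorem 6.1).
2. On a quadratic with a single small eigenvalue, started on the floor with $\delta$ small, the first unsuccessful iteration comes after $\Theta(\sqrt\kappa)$ iterations (Theorem 5.2).
3. Halving $\Delta$ on a timetable gives local R-linear convergence at the accelerated rate when the Hessian has two clusters (Corollary 5.3).

Section 7 shows that the order $\sqrt\kappa$ is sharp and that the restriction to small $\Delta$ is needed.

The square root is familiar from the later methods of Polyak [11] and Nesterov [9], but their analysis does not apply here. The method of Hooke and Jeeves sees only the signs of the partial derivatives, and it sees them unreliably when the derivatives are of order $\kappa\Delta$. In a valley this can happen at every iteration. Our main tool is an energy in which the $\ell_1$ norm of the gradient serves as the potential. Section 3 shows that the sign errors change this energy at a vanishing average rate. Section 4 deduces that oscillations across the valley die out, which leaves the pattern free to grow along it.

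**Notation.** Norms are Euclidean unless marked, and $\|v\|_A^2=v^TAv$. We write $\mathcal L(x_0)=\{x\mid f(x)\le f(x_0)\}$ and $D^2q_k=q_{k+1}-2q_k+q_{k-1}$. The $i$th component of $g_k$ is $g_{k,i}$. The positive constants $C$ and $c$, and those implied by $O(\cdot)$ in proofs, may change from line to line. They depend only on $n$ and on the bound called $K$ in Sections 2–4 and $\Lambda$ in Sections 5–6.

## 2. The method of Hooke and Jeeves.

An *exploratory move* from $y$ with step length $\Delta$ starts at $z=y$. For $i=1,\dots,n$, it replaces $z$ by $z+\Delta e_i$ if this decreases $f$, and otherwise by $z-\Delta e_i$ if that decreases $f$. The algorithm is stated in Figure 2.1. An iteration costs at most $2n+1$ evaluations of $f$.

> Let $x_0$ and $\Delta>0$ be given, and put $x_k=x_0$ for $k<0$. For $k=0,1,\dots$:
>
> 1. Set $y_k=x_k+(x_k-x_{k-1})$.
> 2. Let $z_k$ be the result of an exploratory move from $y_k$.
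> 3. If $f(z_k)<f(x_k)$, set $x_{k+1}=z_k$; the iteration is *accepted*. Otherwise set $x_{k+1}=x_k$; it is *rejected*.
> 4. If it is rejected and $y_k=x_k$, the iteration is *unsuccessful*; halve $\Delta$.

FIG. 2.1. *The algorithm of Hooke and Jeeves.*

Except in Corollary 5.3 and Section 7, we hold $\Delta$ fixed, so that the iterates are constant after an unsuccessful iteration. These iterates agree with those of Figure 2.1 up to the first unsuccessful iteration, and $f$ never increases afterward. Our upper bounds therefore hold for the algorithm as stated.

### 2.1. Prior results.

Torczon [15] established global convergence for a class of methods that includes this one. If $\nabla f$ has Lipschitz constant $L$, then $\|\nabla f(x_k)\|\le CL\Delta$ at an unsuccessful iteration [3, Theorem 3.1]. We take this as the accuracy to be expected from step length $\Delta$.

The standard complexity bounds for direct search [2, 16], surveyed in [4], impose sufficient decrease and are of steepest descent type. We know of no earlier bound that shows a gain from the pattern move.

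### 2.2. Some basic estimates.

Given a scale $L>0$, define

$$s_k=\frac{z_k-y_k}{\Delta},\qquad v_k=\frac{x_k-x_{k-1}}{\Delta},\qquad g_k=\frac{\nabla f(x_k)}{L\Delta},\qquad \phi_k=\frac{f(x_k)}{L\Delta^2}.$$

Then $s_k\in\{-1,0,1\}^n$. The pattern satisfies $v_{k+1}=v_k+s_k$ if iteration $k$ is accepted, and $v_{k+1}=0$ otherwise. In particular,

$$\|x_k-x_0\|_\infty\le\Delta k(k+1)/2. \tag{2.1}$$

We say that the *sign rule with threshold $K$* holds at $k$ if

$$s_{k,i}=-\operatorname{sign}g_{k+1,i}\quad\text{whenever}\quad |g_{k+1,i}|>K .$$

For $s_k\in[-1,1]^n$ it implies $s_k^Tg_{k+1}\le-\|g_{k+1}\|_1+2nK$.

PROPOSITION 2.1. *Suppose $\|\nabla^2f\|\le KL$ on the cube $y_k+\Delta[-1,1]^n$. If iteration $k$ is accepted, the sign rule holds with threshold $2\sqrt nK$. Whether or not it is accepted,*

$$f(x_{k+1})\le f(y_k)-\Delta\|\nabla f(y_k)\|_1+CL\Delta^2. \tag{2.2}$$

*Proof.* If $|\partial_if|>2\sqrt nKL\Delta$ at some point of the cube, then $\partial_if$ has one sign on the whole cube, and $s_{k,i}$ has the opposite sign. Applying this at $z_k$ gives the sign rule. Applying it at $y_k$ gives $s_k^T\nabla f(y_k)\le-\|\nabla f(y_k)\|_1+CL\Delta$. Taylor's theorem and $f(x_{k+1})\le f(z_k)$ then give (2.2). ☐

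If $f$ is a convex quadratic with Hessian $LA$, where $\|A\|\le K$, then (2.2) reads $D^2\phi_k\le\|v_k\|_A^2-\|g_k+Av_k\|_1+C$. Hence

$$D^2\phi_k\le(1+\eta)\|v_k\|_A^2-\|g_k\|_1+C/\eta\qquad(0<\eta\le1). \tag{2.3}$$

This is a discrete relative of the virial identity of mechanics.

We also need two facts about sequences. The first is a form of Landau's inequality.

PROPOSITION 2.2. (a) *Suppose that for $k-\ell<j<k$ either $q_{j+1}=q_j$ or $\|D^2q_j\|\le K$. If $\|q_k-q_{k-\ell}\|\le K\ell^2$, then $\|q_k-q_{k-1}\|\le2K\ell$.*

(b) *Suppose $\{\phi_j\}$ is nonincreasing and $D^2\phi_j\le-a<0$ for $k\le j<k+\ell$. Then $\phi_{j+1}<\phi_j$ for these $j$, and $\phi_k-\phi_{k+\ell}\ge a\ell^2/2$.*

*Proof.* (a) Consider the last $\ell$ differences $q_j-q_{j-1}$. If one vanishes, the final one has norm at most $K\ell$. Otherwise all are within $K\ell$ of the final one, and their mean has norm at most $K\ell$. For (b), sum twice. ☐

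In particular, an iteration with $D^2\phi_k<0$ is accepted.

## 3. An energy inequality.

For a quadratic, accepted iterations satisfy $D^2g_k=As_k$. The continuous model $\ddot x=-\operatorname{sign}g$, $\dot g=A\dot x$ conserves $\frac12\|\dot x\|_A^2+\|g\|_1$. A single discrete iteration can raise this energy by an amount of order one, and such gains would be fatal if they accumulated linearly. The next theorem shows that they do not, however ill-conditioned $A$ may be. Throughout,

$$\alpha=(8\cdot5^n)^{-n}.$$

THEOREM 3.1. *Let $A$ be symmetric positive semidefinite with $\|A\|\le K$. For $0\le k<m$, suppose that $s_k\in[-1,1]^n$, that $\|D^2g_k-As_k\|\le m^{-2}$, and that the sign rule holds with threshold $K$. Let $\bar s$ be the mean of the $s_k$. Then*

$$\sum_{k<m}s_k^T(g_{k+1}-g_k)+\|g_m\|_1-\|g_0\|_1\le\frac12\sum_{k<m}\|s_k-\bar s\|_A^2+Cm^{1-\alpha}.$$

*Proof.* Put $d_k=g_k-g_{k-1}$. Replace $g$ by the solution of $D^2g_k=As_k$ with the same $g_{-1}$ and $g_0$. This changes each $d_k$ by at most $1/m$ and each $g_k$ by at most $1$. The left side changes by $O(1)$, and the sign rule persists with $K$ increased by one. So we may assume $D^2g_k=As_k$.

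Define

$$\epsilon_{k,i}=(|g_{k+1,i}|+s_{k,i}g_{k+1,i})-(|g_{k,i}|+s_{k,i}g_{k,i}).$$

The second bracket is nonnegative. Thus $\epsilon_{k,i}\le2K$ always, and $\epsilon_{k,i}\le0$ when $|g_{k+1,i}|>K$. For an interval $I$ of indices, let

$$\mathcal E(I)=\sum_{k\in I}\sum_i\epsilon_{k,i}-\frac12\min_s\sum_{k\in I}\|s_k-s\|_A^2 .$$

We must bound $\mathcal E(\{0,\dots,m-1\})$. Note that $\mathcal E$ is subadditive under partitions and that $\mathcal E(I)\le2nK|I|$.

Call coordinate $i$ *frozen* on $I$ if $g_{k+1,i}>K$ for all $k\in I$, or $g_{k+1,i}<-K$ for all $k\in I$. Put $\alpha_j=(8\cdot5^n)^{-j}$. We show by induction on $j$ that $\mathcal E(I)\le C|I|^{1-\alpha_j}$ whenever at most $j$ coordinates are not frozen on $I$. For $j=0$ we have $\mathcal E(I)\le0$.

Let $j\ge1$, and let $S$ be the set of coordinates not frozen on $I$. We may assume that $S$ is nonempty and that $|I|$ exceeds a large constant. Let $B=A^{1/2}$, and let $B_S$ consist of its columns in $S$. For $\ell=|I|^{5^{-t}}$, $t=0,\dots,n$, the $n+1$ intervals $[\ell^{-5/4},\ell^{-1/4})$ are disjoint. Choose $\ell$ so that its interval contains no singular value of $B_S$. It suffices to prove

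$$\mathcal E(J)\le C\ell^{\,1-\alpha_{j-1}/8}\quad\text{for all intervals } J\subset I \text{ with } |J|\le\ell. \tag{3.1}$$

Indeed, subadditivity then gives $\mathcal E(I)\le C|I|\ell^{-\alpha_{j-1}/8}\le C|I|^{1-\alpha_j}$.

Put $W=\ell^{1/8}$. Call $k$ *quiet* if $|g_{k,i}|\le W^2$ and $|d_{k,i}|\le W$ for all $i\in S$.

First consider a subinterval of at most $cW$ indices whose first index $k$ is not quiet. Recall that $d$ changes by $O(1)$ per step. If $|d_{k,i}|>W$ for some $i\in S$, then coordinate $i$ of $g$ moves monotonically in steps larger than $2K$, and so visits $[-K,K]$ at most once. Otherwise $|g_{k,i}|>W^2$ for some $i\in S$, and this coordinate is frozen. In both cases the subinterval splits into at most one singleton and two intervals on which $i$ is frozen. By induction its $\mathcal E$ is at most $CW^{1-\alpha_{j-1}}$. Hence (3.1) holds for intervals without quiet indices.

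It remains to treat $\{a,\dots,b-1\}$, where $a<b$ are the first and last quiet indices in $J$. The sums below run over this interval. Let $P$ and $\Pi$ be the orthogonal projectors onto the left and right singular subspaces of $B_S$ for the singular values at least $\ell^{-1/4}$. Define $w_k\in\operatorname{range}P$ by $B_S^Tw_k=\Pi d_{k,S}$. Then $w_{k+1}-w_k=PBs_k$. Since $a$ and $b$ are quiet,

$$\|w_a\|+\|w_b\|\le C\ell^{1/4}W,\qquad \Big\|\sum w_{k+1}\Big\|\le C\ell^{1/4}W^2 .$$

The vector $p=Bs_k-B_Ss_{k,S}$ is bounded, and it is constant on $I$ because it involves only frozen coordinates. Therefore

$$\sum s_{k,S}^T\Pi d_{k+1,S}=\sum(w_{k+1}-w_k-p)^Tw_{k+1}\le\frac12\sum\|PBs_k\|^2+C\ell^{3/4}.$$

Splitting off the mean of $PBs_k$ gives

$$\sum\|PBs_k\|^2\le\min_s\sum\|s_k-s\|_A^2+\|w_b-w_a\|^2,$$

and the last term is $O(\ell^{3/4})$.

The vectors $d_{k+1,S}-\Pi d_{k+1,S}$ change by $O(\ell^{-5/4})$ per step and have sum $O(W^2)$. Each therefore has norm $O(W^2/(b-a)+\ell^{-1/4})$, and their inner products with $s_{k,S}$ total $O(\ell^{3/4})$. Finally, $\|g_{b,S}\|_1\le nW^2$, and frozen coordinates have $\epsilon_{k,i}\le0$. Thus $\mathcal E(\{a,\dots,b-1\})\le C\ell^{3/4}$, which proves (3.1). ☐

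The recursion in Theorem 3.1 is a vector analogue of a second-order sigma–delta modulator; see [1] for the scalar stability theory, which we do not use.

For a convex quadratic, an accepted iteration satisfies

$$\tfrac12\|v_{k+1}\|_A^2-\tfrac12\|v_k\|_A^2=s_k^T(g_{k+1}-g_k)-\tfrac12\|s_k\|_A^2.$$

So if iterations $0,\dots,k-1$ are accepted, Theorem 3.1 gives

$$\tfrac12\|v_k\|_A^2+\|g_k\|_1\le\|g_0\|_1+Ck^{1-\alpha}. \tag{3.2}$$

This already yields a small gain on every positive definite quadratic.

COROLLARY 3.2. *There is $C_{3.2}$, depending only on $n$, for which the following holds. Let $f$ be a quadratic with Hessian eigenvalues in $[L/\kappa,L]$. Suppose the integer $N$ and the step length $\Delta$ satisfy*

$$N^{1+\alpha}>32C_{3.2}\kappa,\qquad C_{3.2}N^{1-\alpha}\le\frac{\|\nabla f(x_0)\|_1}{L\Delta}\le2C_{3.2}N^{1-\alpha}.$$

*Then $\|\nabla f(x_k)\|_1\le\frac34\|\nabla f(x_0)\|_1$ for some $k\le N$.*

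*Proof.* Put $V=\|g_0\|_1$, and suppose $\|g_k\|_1>\frac34V$ for all $k\le N$. Take $C_{3.2}$ large. If the iterations before $k$ are accepted, (3.2) gives $\|v_k\|_A^2\le\frac9{16}V$. Then (2.3) with $\eta=1/9$ gives $D^2\phi_k\le-V/16$, so iteration $k$ is accepted too. By induction and Proposition 2.2(b),

$$VN^2/32\le\phi_0-\phi_N\le\kappa V^2/2 .$$

This contradicts the choice of $N$. ☐

Steepest descent with step $1/L$ can need order $\kappa$ iterations for the same reduction. The exponent $1/(1+\alpha)$ is only slightly below one, however. To reach the exponent $1/2$ we use the shape of a valley.

## 4. Two mechanisms of progress.

### 4.1. Decay of transverse oscillations.

We state the first result abstractly, so that it covers both straight and curved valleys. In the applications, $u_k$ is the displacement across the valley, $\beta_k$ is the slowly varying part of the gradient, and $\xi_k$ is a centrifugal term.

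For $a-1\le k\le b$, let $u_k,\xi_k\in\mathbb R^r$ and $\beta_k\in\mathbb R^n$, and let $B_k\in\mathbb R^{r\times n}$ have $r$ singular values in $[1/K,K]$. Define

$$w_k=u_k-u_{k-1},\qquad g_k=\beta_k+B_k^Tu_k,$$

$$E_k=\tfrac12\|w_k\|^2+\|g_k\|_1,\qquad \gamma_k=\min_u\|\beta_k+B_k^Tu\|_1 .$$

Let $U$ be an upper bound for all the numbers $1+\|u_k\|+E_k$. Each $k$ with $a\le k<b$ is labeled accepted or rejected. We impose three conditions, with a parameter $\sigma>0$.

(i) For $a\le k\le b$, we have $\|\xi_k\|(1+\|\beta_k\|)\le\sigma$ and $\|\beta_k-\beta_{k-1}\|+U\|B_k-B_{k-1}\|\le\sigma$.

(ii) If $k$ is accepted, some $s_k\in[-1,1]^n$ satisfies the sign rule with threshold $K$, and
$$\|w_{k+1}-w_k-B_ks_k-\xi_k\|+\|\xi_{k+1}-\xi_k\|\le\sigma/U .$$

(iii) If $k$ is rejected, then $u_{k+1}=u_k$, $g_{k+1}=g_k$, $\xi_{k+1}=0$, and $\|\xi_k\|\|u_k\|\le\frac14\|w_k\|^2$. Moreover, no $j$ with $k<j\le k+\|g_k\|_1^{1/2}/K$ is rejected.

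PROPOSITION 4.1. *For each $\eta\in(0,1)$ there are $\sigma,M>0$, depending only on $n$, $K$, and $\eta$, such that* (i)–(iii) *imply*

$$E_k\le(1+\eta)\gamma_k+M\qquad\text{for}\quad a+M(1+E_a)\le k\le b .$$

*In particular, $\|w_k\|^2\le2\eta\gamma_k+2M$ for these $k$.*

*Proof.* We choose, in this order, a small $\theta$, a large integer $m_0$, a small $\sigma$, and a large $M_0$. The constants $C$ and $c$ are independent of these choices.

*The energy.* Put $H_k=E_k-\xi_k^Tu_k$. Since $\|u_k\|\le K(\|g_k\|+\|\beta_k\|)$, we have $|H_k-E_k|\le K\sigma(1+E_k)$. By (i), $g_{k+1}-g_k=B_k^Tw_{k+1}+O(\sigma)$. For accepted $k$, (ii) then gives

$$H_{k+1}-H_k=s_k^T(g_{k+1}-g_k)+\|g_{k+1}\|_1-\|g_k\|_1-\tfrac12\|B_ks_k\|^2+O(\sigma).$$

Suppose $k,\dots,k+m-1$ are accepted and $m\le m_0$. For these indices $j$ we have $D^2g_j=B_k^TB_ks_j+O(m\sigma)$. Also $w_{k+m}-w_k=mB_k\bar s+O(m^2\sigma)$. If $\sigma\le cm_0^{-3}$, Theorem 3.1 yields

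$$H_{k+m}-H_k\le-\frac{\|w_{k+m}-w_k\|^2}{4m}+Cm^{1-\alpha}. \tag{4.1}$$

By (iii), this also holds with $m=1$ at a rejected index. In particular, $H_{k+1}\le H_k+C$ for every $k$.

*Decrease over a block.* We claim that if $h:=H_k\ge(1+\eta)\gamma_k+M_0$, $\ell=\lceil\sqrt h/\theta\rceil$, and $k+\ell\le b$, then

$$H_{k+\ell}\le H_k-\theta^4\ell/32. \tag{4.2}$$

On the block $k\le j\le k+\ell$ we have $H_j\le h+C\ell$, and so $E_j\le3h$. If a rejected $j<k+\ell$ in the block has $\|g_j\|_1\le h/4$, then $H_{k+\ell}\le h/4+C\ell$, and (4.2) follows. We may therefore assume that rejections in the block are more than $\sqrt h/(2K)\ge m_0$ apart.

Any subinterval of the block now splits into $O(\ell/m_0)$ pieces to which (4.1) applies. By the Cauchy–Schwarz inequality,

$$H_{j'}-H_j\le-\frac{\|w_{j'}-w_j\|^2}{4\ell}+C\ell m_0^{-\alpha}\qquad(k\le j\le j'\le k+\ell).$$

If $\|w_j-w_k\|\ge\theta\sqrt h$ for some $j$ in the block, apply this on $[k,j]$ and $[j,k+\ell]$. Since $h\ge\theta^2\ell^2/4$, we obtain (4.2) for large $m_0$.

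Suppose there is no such $j$. By (i),

$$B_k^T(u_j-u_k)=g_j-g_k+O(\sigma(j-k)).$$

Hence $\|u_{k+\ell}-u_k\|\le Ch$. The mean of the $w_j$ is then $O(\theta\sqrt h)$, and so $\|w_j\|\le C\theta\sqrt h$ throughout the block. Since $\gamma_k\le(1-\eta/2)h$, it follows that

$$\|g_k\|_1-\gamma_k\ge\eta h/4,\qquad \|g_j-g_k\|\le C\theta h\quad(k\le j\le k+\sqrt h+1).$$

Choose $q$ with $\|g_k-B_k^Tq\|_1=\gamma_k$, so that $\|q\|\le Ch$. For accepted $j\le k+\sqrt h$ we have $w_{j+1}-w_j=B_ks_j+O(\sigma)$, because $h\le CU$. The sign rule gives

$$q^T(w_{j+1}-w_j)\le s_j^Tg_{j+1}+\gamma_k+C\theta h\le-\|g_k\|_1+\gamma_k+C\theta h\le-\eta h/8 .$$

This range of $j$ contains $c\sqrt h$ consecutive accepted indices. Summing over them gives $c\eta h^{3/2}\le C\theta h^{3/2}$, which is false for small $\theta$. This proves (4.2).

*Iterating the decrease.* The minimizers defining $\gamma_k$ have norm $O(U)$, so $|\gamma_{k+1}-\gamma_k|\le C\sigma$. Put $X_k=H_k-(1+\eta)\gamma_k$. Starting from $a$, jump from $k$ to $k+\ell$ if $X_k\ge M_0$, and to $k+1$ otherwise. Long jumps decrease $X$, and short jumps increase it by at most $C$.

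By (4.2) and $H\ge-1$, the initial string of long jumps covers fewer than $M(1+E_a)$ indices for a suitable $M$, even counting a last jump that passes $b$. At every later landing point, $X\le M_0+C$. If $j$ lies within a later long jump, of length $\ell$, then

$$X_j\le M_0+C\ell,\qquad \ell^2\le C\theta^{-2}(\gamma_j+\ell+M_0).$$

So $X_j$ is at most $\eta\gamma_j$ plus a constant. After enlarging $M$ we get $E_j\le(1+3\eta)\gamma_j+M$. Replace $\eta$ by $\eta/3$. ☐

### 4.2. The search cannot follow a level set.

By (2.3), a short pattern forces decrease. Because only simple decrease is required, a long pattern might conceivably circle the minimizer with little gain. The next result excludes this for quadratics. The reason is that the available accelerations form a polytope.

Let $R\in\mathbb R^{r\times n}$ have $r$ singular values in $[1/K,K]$, and let $\mathcal N$ be a nonzero subspace of $\mathbb R^r$. Put

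$$Z=\mathcal N\cap R[-1,1]^n,\qquad h_Z(q)=\max_{p\in Z}p^Tq .$$

The symmetric polytope $Z$ contains the ball of radius $1/K$ in $\mathcal N$.

PROPOSITION 4.2. *There is $\eta_0\in(0,1)$, depending only on $n$ and $K$, for which the following holds. Let $\rho\ge1/\eta_0$ and $\ell=\lceil\sqrt\rho\,\rceil$. Let $q_0,\dots,q_{3\ell}$ lie within $\eta_0\rho$ of $\{q\in\mathcal N:\|q\|=\rho\}$, and let $\phi_0\ge\dots\ge\phi_{3\ell}$. Suppose that for $0<k<3\ell$,*

(a) *either $q_{k+1}=q_k$, or $D^2q_k$ lies within $\eta_0$ of $R[-1,1]^n$;*

(b) $D^2\phi_k\le(1+\eta_0)\|q_k-q_{k-1}\|^2-h_Z(q_k)+\eta_0\rho$.

*Then $\phi_0-\phi_{3\ell}\ge\eta_0\rho^2$.*

*Proof.* Suppose there are counterexamples with $\eta_0\to0$. Pass to a subsequence on which $r$ is constant and $R$ and $\mathcal N$ converge. Then $Z$ converges to the polytope defined by the limits, because $R[-1,1]^n$ contains a fixed ball about the origin. By Proposition 2.2(a), $\|q_k-q_{k-1}\|\le C\ell$ for $k\ge\ell$.

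We claim that, uniformly for $\ell\le k\le2\ell$,

$$\|q_k-q_{k-1}\|^2\ge h_Z(q_k)-o(\rho). \tag{4.3}$$

Otherwise, along a subsequence, the left side is at most $h_Z(q_k)-3\varepsilon\rho$ at some such $k$, with $\varepsilon>0$ fixed. In one step the left side increases by at most $C\ell$, and $h_Z(q_k)$ changes by at most $C\ell$. By (b), $D^2\phi\le-\varepsilon\rho$ for the next $c\varepsilon\ell$ steps. Thus $\phi$ falls by $c\varepsilon^3\rho^2$, which eventually exceeds $\eta_0\rho^2$. This proves (4.3).

By (4.3), no difference $q_k-q_{k-1}$ vanishes in this range. Interpolate the values $q_k/\ell^2$ linearly at the times $k/\ell\in[1,2]$. By (a) and the Arzelà–Ascoli theorem, a subsequence of these curves converges uniformly, together with their derivatives, to a curve $z$ with Lipschitz derivative. It lies in the unit sphere of $\mathcal N$ and satisfies

$$\ddot z\in Z\ \text{ a.e.},\qquad \|\dot z\|^2\ge h_Z(z).$$

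Differentiating $\|z\|^2=1$ twice gives $\|\dot z\|^2=-\ddot z^Tz\le h_Z(z)$. So equality holds. Hence $V:=h_Z(z)$ equals $\|\dot z\|^2$, and $-\ddot z$ maximizes $p^Tz$ over $Z$ almost everywhere.

Choose an interior time at which the number of maximizing vertices of $Z$ is least. By continuity, the maximizing face is constant near that time. There $V=p^Tz$ for every $p$ in the face, so $\dot V=p^T\dot z$ and $\ddot V=p^T\ddot z$. Taking $p=-\ddot z(t)$ gives

$$\dot V=-\ddot z^T\dot z,\qquad \ddot V=-\|\ddot z\|^2\quad\text{a.e.}$$

But $V=\|\dot z\|^2$ also gives $\dot V=2\ddot z^T\dot z$. Therefore $\dot V=0$, so $\ddot z=0$, and so $V=-\ddot z^Tz=0$. This contradicts $V\ge1/K$. ☐

## 5. Quadratic valleys and local convergence.

HYPOTHESIS 1. *The function $f$ is a quadratic with minimizer $x_*$. The eigenvalues of its Hessian lie in $[1,\Lambda]\cup[\kappa,\Lambda\kappa]$, where $\kappa>\Lambda$, and each interval contains at least one.*

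The algorithm is unchanged when $f$ is multiplied by a positive number, so the normalization is harmless. The eigenvectors and the dimension of the valley floor are arbitrary. We measure error by

$$\rho(x)=\|x-x_*\|_{\nabla^2f(x_*)}=\sqrt{2(f(x)-f(x_*))},$$

which satisfies $\|x-x_*\|\le\rho(x)\le\|\nabla f(x)\|\le\sqrt{\Lambda\kappa}\,\rho(x)$.

In the proofs we translate and scale so that $x_*=0$ and $\Delta=1$. We take $L=\kappa$ and write $\rho_k=\rho(x_k)$. Split the Hessian spectrally as $Q+\kappa B^TB$, where $B$ has full row rank and singular values in $[1,\sqrt\Lambda]$. The floor of the valley is $\mathcal N=\ker B=\operatorname{range}Q$. Put

$$u_k=Bx_k,\qquad \beta_k=Qx_k/\kappa,\qquad b_k=\|\beta_k\|.$$

Then $g_k=\beta_k+B^Tu_k$ is an orthogonal sum, so $b_k$ and $\|u_k\|$ are at most $\|g_k\|$. Also $\gamma_k\le\sqrt n\,b_k\le C\rho_k/\kappa$, and

$$\|v_k\|_A^2=v_k^TQv_k/\kappa+\|w_k\|^2 .$$

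We apply Proposition 4.1 with $B_k=B$ and $\xi_k=0$. Proposition 2.2(a) gives $\|v_k\|\le C(1+\sqrt{\rho_0})$, so (i) holds when $(1+\rho_0)/\kappa^2$ is small. Condition (ii) follows from Proposition 2.1.

For (iii), suppose iteration $k$ is rejected, and let $k<j\le k+\|g_k\|_1^{1/2}/K$. Such a $j$ exists only if $\|g_k\|_1\ge K^2$. We have $\|v_j\|\le C(j-k)$ and $\|g_j-g_k\|\le C(j-k)^2$. If $K$ is a large constant, (2.3) gives $D^2\phi_j<0$, so iteration $j$ is accepted.

Thus for each $\eta>0$ there is $M$ such that, if $(1+\rho_0)/\kappa^2$ is sufficiently small,

$$\|w_k\|^2\le\eta b_k+M,\quad \|u_k\|\le Cb_k+M\qquad\text{for } k\ge k_1:=\lceil M(1+\|g_0\|)\rceil. \tag{5.1}$$

THEOREM 5.1. *There is $C_{5.1}$, depending only on $n$ and $\Lambda$, for which the following holds under Hypothesis 1. If $\rho(x_0)\le\kappa^2\Delta/C_{5.1}$, then*

$$\rho(x_k)\le C_{5.1}\kappa\Delta\qquad\text{for all}\quad k\ge C_{5.1}\left(\sqrt{\frac{\rho(x_0)}{\Delta}}+\frac{\|\nabla f(x_0)\|}{\kappa\Delta}\right).$$

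*Proof.* Let $R=(Q+B^TB)^{1/2}$, and let $\eta_0$ be as in Proposition 4.2. Use (5.1) with $\eta=c\eta_0$, and choose $C_{5.1}$ large after that. We may assume $\rho_0>C_{5.1}\kappa$, which implies $\kappa>C_{5.1}^2$.

Let $k\ge k_1$, $\rho=\rho_k>C_{5.1}\kappa$, and $\ell=\lceil\sqrt\rho\,\rceil$. We claim that

$$\rho_{k+3\ell}^2\le(1-\eta_0/2)\rho^2. \tag{5.2}$$

Suppose not. We apply Proposition 4.2 to the points $q_j=Rx_j$ and the values $f(x_j)$, for $k\le j\le k+3\ell$.

By (5.1), $\|u_j\|\le C\rho/\kappa$. The component of $q_j$ orthogonal to $\mathcal N$ has norm $\|u_j\|$. Its component in $\mathcal N$ has squared norm $\rho_j^2-\kappa\|u_j\|^2$. So $q_j$ lies within $(\eta_0/2+C/\kappa)\rho\le\eta_0\rho$ of the required sphere. Condition (a) is immediate.

If $s\in[-1,1]^n$ and $Rs\in\mathcal N$, then $s\in\mathcal N$, and so $q_j^TRs=\nabla f(x_j)^Ts$. Hence $h_Z(q_j)\le\|\nabla f(x_j)\|_1$. Multiplying (2.3) by $\kappa$ gives

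$$D^2f(x_j)\le(1+\eta_0)\|Rv_j\|^2-h_Z(q_j)+2\kappa\|w_j\|^2+C\kappa/\eta_0 .$$

By (5.1) and $\kappa<\rho/C_{5.1}$, the last two terms total at most $\eta_0\rho$. So (b) holds, and $f$ falls by at least $\eta_0\rho^2$. This implies (5.2), contrary to assumption.

Now apply (5.2) repeatedly from $k_1$. The block lengths are bounded by a geometric series with sum $O(\sqrt{\rho_0})$, and the theorem follows. ☐

If $\rho(x_0)\le1$ and $\Delta=\delta/\kappa$ with $C_{5.1}/\kappa\le\delta\le1$, the theorem gives $\|x_k-x_*\|=O(\delta)$ after $O(\sqrt\kappa/\delta)$ iterations.

Theorem 5.1 does not say when an unsuccessful iteration will certify this accuracy. When the floor is a line, we can determine that time to within a constant factor. This is the quantity studied experimentally in [3].

THEOREM 5.2. *There is $C_{5.2}$, depending only on $n$ and $\Lambda$, for which the following holds. Suppose Hypothesis 1 holds with exactly one eigenvalue, counting multiplicity, in $[1,\Lambda]$. Put $\nu=\|x_0-x_*\|/\Delta$, and suppose*

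$$\nu\ge C_{5.2}\kappa,\qquad \|\nabla f(x_0)\|\le\kappa\Delta\sqrt\nu/C_{5.2}.$$

*Then the first unsuccessful iteration $k$ satisfies*

$$\sqrt\nu/C_{5.2}\le k\le C_{5.2}\sqrt\nu,\qquad \|x_k-x_*\|\le C_{5.2}\,\|x_0-x_*\|/\sqrt\nu .$$

*Proof.* Write $\varepsilon=1/C_{5.2}$; it is chosen last. From $\nu\le\rho_0\le\varepsilon\kappa\sqrt\nu$ we get $\sqrt\nu\le\varepsilon\kappa$, $\rho_0\le\varepsilon^2\kappa^2$, and $\kappa\ge\varepsilon^{-3}$. Thus (5.1) applies with $\eta=1/8$, and $k_1\le C\varepsilon\sqrt\nu$.

Let $d$ be a unit eigenvector for the small eigenvalue $\lambda$. Put $t_k=-d^Tx_k$, with the sign of $d$ chosen so that $t_0\ge0$, and put $\omega_k=t_{k-1}-t_k$. Then $b_k=\lambda|t_k|/\kappa$. Since $\|u_0\|\le\varepsilon\sqrt\nu$, (2.1) gives $t_k\ge\nu/2$ and $\|x_k\|\le2\nu$ for $k\le k_1$. By (5.1), $\rho_{k_1}\le C\nu$. Hence all iterates have norm $O(\nu)$, and Proposition 2.2(a) gives $|\omega_k|\le C\sqrt\nu$. In particular, $|b_{k+1}-b_k|\le1$.

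If iteration $k$ is rejected, then $f(x_k\pm v_k)\ge f(x_k)$, so $|g_k^Tv_k|\le\frac12\|v_k\|_A^2$. Here $g_k^Tv_k=-\lambda t_k\omega_k/\kappa+u_k^Tw_k$. With (5.1) this gives

$$b_k|\omega_k|\le C(1+b_k)^{3/2}\quad\text{if } k\ge k_1\text{ is rejected and } t_k\ge|\omega_k|. \tag{5.3}$$

Let $k_2$ be the first index with $t_k<C'\kappa$, where $C'$ is a large constant. A rejection with $k_1\le k<k_2$ would give $\omega_k^2\le Cb_k$ by (5.3), and hence $\|v_k\|_A^2\le b_k/3$. Then (2.3) would give $D^2\phi_k<0$, which is impossible at a rejection. So all these iterations are accepted.

Put $\pi_k=u_k^Tw_k$. For $k_1\le k<k_2$,

$$s_k^Tg_{k+1}=-b_{k+1}(\omega_{k+1}-\omega_k)+\pi_{k+1}-\pi_k-w_{k+1}^Tw_k .$$

By the sign rule, the left side is at most $C-b_{k+1}$. Using (5.1), we obtain

$$\omega_{k+1}-\omega_k\ge\tfrac12+(\pi_{k+1}-\pi_k)/b_{k+1}.$$

Since $|\pi_k|\le Cb_k^{3/2}$ and $|b_{k+1}-b_k|\le1$, the quantity $\omega_k-\pi_k/b_k$ increases by at least $1/4$ per iteration when $C'$ is large. Both $\omega_{k_1}$ and $\pi_k/b_k$ are $O(\varepsilon\sqrt\nu)$. Therefore

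$$\omega_k\ge(k-k_1)/4-C\varepsilon\sqrt\nu\qquad(k_1\le k\le k_2).$$

Summing gives $k_2\le C\sqrt\nu$, while (2.1) gives $k_2\ge c\sqrt\nu$. Hence $\omega_{k_2}\ge c\sqrt\nu$. No iteration before $k_2$ is unsuccessful, which proves the lower bound.

While iterations are accepted, $\omega_k$ changes by $O(1)$ per iteration. So in the absence of a rejection, it stays above $\omega_{k_2}/2$ long enough to cover a distance $c\nu>C'\kappa$. Let $k_3\ge k_2$ be the first index at which $t_k<\omega_k$ or the iteration is rejected. Then $k_3\le C\sqrt\nu$ and $\omega_{k_3}\ge c\sqrt\nu$. If $t_{k_3}<\omega_{k_3}$, then $|t_{k_3}|\le C\sqrt\nu$. Otherwise (5.3) gives $0<t_{k_3}\le C\kappa/\sqrt\nu\le C\sqrt\nu$.

In both cases (5.1) gives $\rho_{k_3}\le C\sqrt\nu$. All later iterates therefore have $|t_k|\le C\sqrt\nu$ and, by (5.1), $\|u_k\|\le C$. This cylinder contains $O(\sqrt\nu)$ points of $x_0+\mathbb Z^n$. Accepted iterations never revisit a point, and the second of two consecutive rejections is unsuccessful. Both upper bounds follow. ☐

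Under the same assumptions, compass search needs order $\nu$ iterations to reach an unsuccessful one. The pattern move thus replaces the iteration count by its square root.

For a linear rate we change the rule for reducing $\Delta$. The *timed method* proceeds in stages $j=0,1,\dots$. Stage $j$ restarts the algorithm from the last iterate with step length $\Delta_j=2^{-j}\Delta_0$. It ends after $T$ iterations or at an unsuccessful iteration, whichever comes first.

COROLLARY 5.3. *There is $C_{5.3}$, depending only on $n$ and $\Lambda$, for which the following holds. Let $f$ be twice continuously differentiable near a stationary point $x_*$. Suppose the eigenvalues of $\nabla^2f(x_*)$ are as in Hypothesis 1, with $\kappa\ge4C_{5.1}^2$, and fix $T\ge C_{5.3}\sqrt\kappa$. If $\Delta_0$ is sufficiently small and $\|x_0-x_*\|_{\nabla^2f(x_*)}\le4C_{5.1}\kappa\Delta_0$, then stage $j$ starts at a point $x$ with*

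$$\|x-x_*\|_{\nabla^2f(x_*)}\le4C_{5.1}\kappa\Delta_0\,2^{-j}.$$

*If $f$ is quadratic, $\Delta_0$ need not be small.*

*Proof.* It suffices to show that a stage starting with error at most $4C_{5.1}\kappa\Delta$ ends with error at most $2C_{5.1}\kappa\Delta$. For a quadratic, Theorem 5.1 and $\|\nabla f\|\le\sqrt{\Lambda\kappa}\,\rho$ give the stronger bound $C_{5.1}\kappa\Delta$. The proof of Theorem 5.1 is valid however ties in the comparisons are broken.

For general $f$, suppose the assertion fails along a sequence $\Delta\to0$. The functions $(f(x_*+\Delta x)-f(x_*))/\Delta^2$ converge uniformly on bounded sets to $\frac12x^T\nabla^2f(x_*)x$. A stage involves boundedly many comparisons. So we may pass to a subsequence on which the rescaled starting points converge and all comparisons have the same outcomes. The limit is a stage for the quadratic, with ties broken in some way, that ends with error at least $2C_{5.1}\kappa$. This is a contradiction. ☐

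Corollary 5.3 replaces the "desultory" rate of [3], for this method and these Hessians, by a rate with the same dependence on $\kappa$ as Nesterov's.

Accelerated rates from comparisons alone are already known for methods designed for the purpose [7, 8, 12]. Those results cover general smooth convex or strongly convex functions and have far better dependence on $n$. They use inner searches or a second, coupled sequence of iterates. What is new here is that the classical lattice algorithm accelerates without such additions.

Among gradient methods, rejection corresponds to the function-value restart of [10]. Frictionless motion with restarts is studied in [14], and a sign method with momentum coefficient below one in [6].

## 6. Curved valleys.

We now allow the valley to bend, and we drop convexity.

HYPOTHESIS 2. *We have $f=G+\frac\kappa2\|F\|^2$, where $F:\mathbb R^n\to\mathbb R^{n-1}$, and $\mathcal L(x_0)$ has diameter at most $\Lambda$. There is a function $\psi:\mathbb R^n\to\mathbb R$ such that:*

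1. *Within distance one of $\mathcal L(x_0)$, the functions $G$, $F$, and $\psi$ are $C^3$, with derivatives of orders one to three bounded by $\Lambda$.*
2. *On $\mathcal L(x_0)$, we have $G\ge f(x_0)-\Lambda$ and $|\psi|\le\Lambda$, and the Jacobian of $(F,\psi)$ has smallest singular value at least $1/\Lambda$.*

The floor is the curve $F=0$. The function $\psi$ is a coordinate along it, which rules out closed loops. Rosenbrock's function [13] is an example: in coordinates $(p,q)$, take $G=(1-p)^2$, $F=q-p^2$, and $\psi=p$. Here $\Lambda$ is independent of $\kappa\ge1$ as long as $f(x_0)$ is bounded.

THEOREM 6.1. *There is $C_{6.1}$, depending only on $n$ and $\Lambda$, for which the following holds under Hypothesis 2. If $0<\delta\le1$, $\kappa\ge C_{6.1}\delta^{-4}$, and $\Delta=\delta/\kappa$, then*

$$\|\nabla f(x_k)\|\le C_{6.1}\delta\qquad\text{for some}\quad k\le C_{6.1}\,\delta^{-3}\sqrt\kappa .$$

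*Proof.* The notation $o(\cdot)$ refers to the limit $\kappa\delta^4\to\infty$ and is uniform in the data. Take $L=\kappa$, and set

$$u_k=F(x_k)/\Delta,\quad B_k=F'(x_k),\quad \beta_k=\nabla G(x_k)/\delta,\quad \xi_k=\Delta F''(x_k)[v_k,v_k].$$

Then $g_k=\nabla f(x_k)/\delta=\beta_k+B_k^Tu_k$ and $\phi_k=\kappa G(x_k)/\delta^2+\frac12\|u_k\|^2$.

Proposition 2.2(a) gives $\Delta\|v_k\|^2\le C$. So all trial points lie within $o(1)$ of $\mathcal L(x_0)$, where $\|\nabla^2f\|\le C\kappa$, and Proposition 2.1 applies. Also $\|D^2u_k\|\le C$ at accepted iterations. From $\kappa\|F\|^2\le2\Lambda$ on $\mathcal L(x_0)$ and Proposition 2.2(a), we get

$$\|u_k\|\le C\sqrt\kappa/\delta=o(\kappa^{3/4}),\qquad \|w_k\|=o(\kappa^{3/8}). \tag{6.1}$$

Fix a large $K$ depending on $n$ and $\Lambda$. Take $\sigma$ and $M$ from Proposition 4.1 with $\eta=1/8$, and $\eta_0$ from Proposition 4.2. We then choose a small $\tau$, a smaller $\varepsilon$, and a large $M_1$. Put $N=\lceil\tau\sqrt\kappa\,\rceil$, and call $k$ *slow* if $\|v_k\|\le\tau\sqrt\kappa$.

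We claim that if $a$ is slow and $\|g_k\|_1\ge M_1$ for $a\le k\le a+4N$, then

$$\phi_a-\phi_{a+4N}\ge\eta_0\varepsilon^2\kappa/4. \tag{6.2}$$

Suppose not. On this window $\|v_k\|\le C\tau\sqrt\kappa$. Since $\|u_k\|\le C(\|g_k\|_1+1/\delta)$, we have

$$\Delta\|v_k\|\le C\tau\delta/\sqrt\kappa,\qquad \Delta\|v_k\|^2\le C\tau^2\delta,\qquad \Delta\|v_k\|^2\|u_k\|\le C\tau^2\|g_k\|_1. \tag{6.3}$$

Taylor's theorem, with (6.1) and (6.3), gives

$$F(y_k)/\Delta=u_k+w_k+O(\Delta\|v_k\|^2),\qquad \nabla f(y_k)/\delta=g_k+O(1+\|w_k\|).$$

The second difference of $\kappa G/\delta^2$ at $x_{k-1},x_k,y_k$ is $O(\Delta\|v_k\|^2/\delta)=O(1)$. So (2.2) yields

$$D^2\phi_k\le\|w_k\|^2-(1-C\tau^2)\|g_k\|_1+C(1+\|w_k\|). \tag{6.4}$$

*First, $\|u_k\|\le\varepsilon\sqrt\kappa$ for $a\le k\le a+3N$.* Suppose instead that $\rho=\|u_k\|>\varepsilon\sqrt\kappa$, and let $\ell=\lceil\sqrt\rho\,\rceil=o(N)$. During the next $3\ell$ iterations, $\kappa G/\delta^2$ changes by at most $C\ell\sqrt\kappa/\delta=o(\rho^2)$, and $\phi$ changes by less than $\eta_0\rho^2/4$. Hence $\|u_j\|$ stays within $\eta_0\rho$ of $\rho$.

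Apply Proposition 4.2 with $q_j=u_j$, $R=B_k$, and $\mathcal N=\mathbb R^{n-1}$. At accepted iterations $D^2u_j=B_ks_j+O(\tau^2)+o(1)$, which gives (a). Also $\|g_j\|_1=\|B_k^Tu_j\|_1+o(\rho)=h_Z(u_j)+o(\rho)$, so (6.4) gives (b). Thus $\phi$ falls by $\eta_0\rho^2$, a contradiction.

*Second, Proposition 4.1 applies on $[a+N,a+3N]$.* By the first step and Proposition 2.2(a), $E_k\le C\varepsilon\sqrt\kappa$ there, so we may take $U=\sqrt\kappa$. Condition (i) follows from (6.3) for small $\tau$. By Taylor's theorem, the errors in (ii) are

$$O(\Delta^2\|v_k\|^3+\Delta\|v_k\|+\Delta)=O(\tau/\sqrt\kappa),$$

so (ii) holds as well.

At a rejection $D^2\phi_k\ge0$, and (6.4) gives $\|g_k\|_1\le4\|w_k\|^2$. By (6.3), $\|\xi_k\|\|u_k\|\le\frac14\|w_k\|^2$. After the rejection, $\|w_j\|\le C(j-k)$ and $\|g_j-g_k\|\le C(j-k)^2$. So the right side of (6.4) is negative for $k<j\le k+\|g_k\|_1^{1/2}/K$. This proves (iii).

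For small $\varepsilon$ we have $M(1+E_{a+N})\le N$. Therefore $\|w_k\|^2\le\frac14\|g_k\|_1+2M$ for $a+2N\le k\le a+3N$. For large $M_1$, (6.4) gives $D^2\phi_k\le-1$ on this range. So $\phi$ falls by at least $N^2/2\ge\tau^2\kappa/2$. This contradiction proves (6.2).

Now regard $\tau$, $\varepsilon$, and $M_1$ as constants, and consider a string of consecutive indices that are not slow. By (6.1), $\|F'(x_k)v_k\|\le\|w_k\|+C=o(\sqrt\kappa)$. Hypothesis 2 then gives $|\nabla\psi(x_k)^Tv_k|\ge c\sqrt\kappa$. The increments $(\psi(x_k)-\psi(x_{k-1}))/\Delta$ therefore have modulus at least $c\sqrt\kappa$. Consecutive increments in the string differ by $O(1)$, so they all have the same sign. Since $\psi$ is bounded, the string has length at most $C/(\Delta\sqrt\kappa)=C\sqrt\kappa/\delta$.

Thus, as long as $\|g_k\|_1\ge M_1$, every $C\sqrt\kappa/\delta$ iterations reduce $\phi$ by $c\kappa$. The total decrease available is at most $\Lambda\kappa/\delta^2$. Hence $\|g_k\|_1<M_1$ for some $k\le C\delta^{-3}\sqrt\kappa$. ☐

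We do not claim that the power of $\delta$ is sharp.

## 7. Lower bounds and an example.

### 7.1. Is the pattern move necessary?

One might hope to match these bounds without the pattern move by choosing the initial step length well. The next result shows that this is not possible.

PROPOSITION 7.1. *Let $f(x)=\frac12x^T(Q+\kappa B^TB)x$, with $Q$ and $B$ fixed as in Section 5, and let $0\ne x_0\in\ker B$. Let $\mathcal D$ be a finite set of directions with $Bd\ne0$ for all $d\in\mathcal D$.*

(a) *A descent method with steps $\Delta_kd$, where $d\in\mathcal D$ and $\Delta_k$ is nonincreasing, needs $\Omega(\kappa)$ iterations to reach $\|x_k\|\le\frac12\|x_0\|$.*

(b) *If $Be_i\ne0$ for all $i$, the algorithm of Figure 2.1 needs $\Omega(\sqrt\kappa)$ iterations to do so.*

*Both bounds are uniform in the initial step length.*

*Proof.* We have

$$f(x_0+\Delta d)-f(x_0)\ge\Delta\,d^TQx_0+\tfrac12\kappa\Delta^2\|Bd\|^2 .$$

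So no step from $x_0$ succeeds until $\Delta=O(\|x_0\|/\kappa)$, and the step length is never larger afterward. This proves (a). Together with (2.1), it proves (b). ☐

The same holds for Rosenbrock's function, started at $(-1,1)$ with any $\Delta\le1$. At each trial point $|F|\ge\Delta$, while $G$ falls by at most $4\Delta$, so success requires $\Delta<8/\kappa$. Compass search then needs $\kappa/8$ iterations merely to reach $p\ge0$, and the method of Hooke and Jeeves needs order $\sqrt\kappa$.

### 7.2. Is a small step length necessary?

It was conjectured in [3] that a relatively large initial step length is generally best. For the method of Hooke and Jeeves, a large one can be worse by an unbounded factor.

Let $\kappa\ge12$ and $f(p,q)=\kappa(2p-q)^2+q^2$. This satisfies Hypothesis 1 with $\Lambda=11$. Put $u=2p-q$ and $b=-q/\kappa$. Changing $p$ by $\pm\Delta$ decreases $f$ exactly when $\mp u>\Delta$. Changing $q$ by $\pm\Delta$ decreases $f$ exactly when $\pm(u+b)>\frac12\Delta(1+1/\kappa)$.

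Start at the point with $q=-\kappa/2$ and $u=-5/4$, with $\Delta=2^j$ for any integer $j\ge0$. Every iteration with $\Delta\ge2$ is unsuccessful. With $\Delta=1$, the first iteration takes the step $(1,1)$ and the second takes the step $(1,2)$. Both end with $u=-1/4$.

The pattern $(1,2)$ preserves $u$. As long as the pattern point has $q\le0$, it has $|u+b|\le1/4$. The exploratory move then does nothing, and the iteration is accepted. So the search coasts at constant speed, and it needs at least $\kappa/8$ iterations to halve $|q|$.

Now start at the same point with a sufficiently small $\Delta$ that does not depend on $\kappa$. For large $\kappa$, Theorem 5.2 applies. The search reaches an unsuccessful iteration in $O(\sqrt\kappa)$ iterations, having reduced the error by a factor of order $\sqrt\kappa$.

## 8. Conclusion.

In the valleys considered here, the pattern move of Hooke and Jeeves gives the square-root gain usually associated with momentum methods. The gain requires a step length small enough for the exploratory moves to keep lengthening the pattern. Waiting for an unsuccessful iteration before reducing the step length can lose it.

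Two limitations remain. Our constants depend on the dimension and, through Proposition 4.2, are not explicit. For spectra that do not form two clusters we have only Corollary 3.2, and we do not know the true exponent.
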